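# THE CANDIDATES' PROBLEM

Claude

*Autonomous unpublished manuscript*

*Lawler's candidates' problem is a quadratic assignment problem in which two travelers share $2n$ cities over $n$ days, paying by the mile for travel and for a nightly telephone call. For metric distances, a randomized polynomial-time algorithm is shown to come within a constant factor of the optimum, whatever the rates. The method extends to $k$ candidates with individual travel rates, every two of whom confer at a common rate $t$. If at least half of the travel rates are $kt$ or more, the factor is $O(\min\{\log k,\log\log n\})$, and it is an absolute constant if, in addition, the travel rates take boundedly many values. For unrestricted rates it is $O(\min\{k,\log kn\})$. If the conferring pairs form an arbitrary connected graph, the factor is $O(k^2\log k)$, and a factor $k^{2-\varepsilon}$ is NP-hard.*

## 1. Introduction

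Let $V$ be a set of $kn$ cities, where $k\ge2$. Candidate $a$, for $a=1,\dots,k$, has a starting point $s_a$, a finishing point $e_a$ and a travel rate $p_a\ge0$. The telephone rate is $t\ge0$. Throughout, the distances $d$ are symmetric and satisfy the triangle inequality. All the named points are regarded as distinct, but may be at distance zero.

An *itinerary* sends candidate $a$ to a city $v_{ai}$ on day $i=1,\dots,n$, and uses each city exactly once. Let $L_a$ be the length of the path $s_a,v_{a1},\dots,v_{an},e_a$. The *candidates' problem* is to

$$\text{minimize}\quad \sum_a p_aL_a+t\sum_i\sum_{a<b}d(v_{ai},v_{bi}). \tag{1}$$

The minimum is denoted OPT.

Lawler [11, Section 3] introduced the case $k=2$ as an example of a Koopmans-Beckmann problem with additional linear costs. Its flow graph is a ladder, with one weight on each rail and a third on the rungs. Free travel gives the perfect matching problem. A single nonzero travel rate, with free calls, gives a traveling salesman problem with a quota, for which a constant factor follows from Garg [5]. In general the cities must be shared out, each share must have a short tour, and the tours must keep step. We ask whether all this can be done with a guarantee that depends neither on the rates nor on $n$.

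By a *ratio* we mean a bound on expected cost divided by OPT, for a randomized algorithm with expected polynomial running time. The number $k$ is part of the input, and all implied constants are absolute. Let $\bar p$ be the $\lceil k/2\rceil$-th largest travel rate. Let $J$ be the number of distinct values of $\lceil\log_2(p_a/kt)\rceil$ among the candidates with $kt<p_a\le nkt$. Thus $J\le\min\{k,\lceil\log_2n\rceil\}$.

**Theorem 1:** For metric distances, problem (1) can be approximated with ratio

$$O\big(\log(J+2)+\min\{k,\ \log kn,\ kt/\bar p\}\big), \tag{2}$$

where the minimum is read as zero if $t=0$. The minimum may also be replaced by any ratio $\gamma$ attainable in the special case $p_1=\dots=p_k=0$.

In particular, Lawler's problem has a constant ratio. Unless P = NP it has no approximation scheme, since it contains the metric traveling salesman problem [12]: keep one nonzero travel rate, make calls free, and put half the cities far away. For many candidates, the theorem shows that travel adds little to the difficulty of dividing the cities into equal clusters.

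No guarantee independent of $n$ seems to have been known for Lawler's problem with arbitrary rates. The triangle inequality alone does not give a constant ratio for quadratic assignment [14]. Hassin, Levin and Sviridenko [9] obtain constant ratios for several special flow graphs, but with flows of 0 or 1. Embedding the metric in a random tree [2] loses a logarithmic factor at the outset. The sharing of cities resembles capacitated connected facility location, for which Friggstad, Rezapour and Salavatipour [3] give bicriteria guarantees. Here, however, no city may be used twice or omitted. Zhao and Xiao [15] approximate network design with hard capacities and one type of cable, and we use their theorem for the most expensive travelers. The main new step, in Section 7, reconciles $J$ classes of travelers competing for the same cities at a loss of only $O(\log(J+2))$.

Sections 2 and 3 reformulate the problem and list the results that we borrow. Sections 4 through 7 share out the cities, and Section 8 synchronizes the tours. The last section treats other patterns of calls.

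Sets and multisets are identified with their incidence vectors, and $w(U)$ is the sum of a vector $w$ over a set $U$. For nonnegative vectors of equal sum, $W(\mu,\nu)$ is the least cost of transporting $\mu$ to $\nu$. The vector $u$ equals $1/k$ on every city, and so has sum $n$. For a tree $F$, the length is $d(F)$, and $h_F(v)$ is the distance from $v$ to the nearest vertex of $F$.

## 2. The Switchboard Formulation

The case $t=0$ is settled in Section 4. Otherwise, scale the rates so that $kt=1$.

Imagine that on night $i$ each candidate is connected, at unit rate, to a switchboard at some point $z_i$. The *switchboard cost* is

$$\Psi=\sum_a(p_aL_a+D_a),\qquad D_a=\sum_i d(v_{ai},z_i).$$

By the triangle inequality, the cost (1) is at most $\Psi$. Conversely, place each switchboard at the best of that night's $k$ cities. Averaging over the $k$ choices gives

$$\sum_aD_a\le 2t\sum_i\sum_{a<b}d(v_{ai},v_{bi}). \tag{3}$$

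Hence the least switchboard cost $\Psi^*$ is at most $2\,\mathrm{OPT}$. For any itinerary, the multiset $Z$ of switchboards also satisfies

$$kW(u,Z)\le\sum_aD_a. \tag{4}$$

**Theorem 2:** Given any multiset $Z$ of $n$ points of the metric, one can find in expected polynomial time an itinerary and an ordering of $Z$ with expected switchboard cost

$$O\big(\log(J+2)\,\Psi^*+kW(u,Z)\big).$$

For the proof, fix a solution of cost $\Psi^*$. From now on $L_a$ and $D_a$ refer to this solution. Let $A_a$ be the set of cities visited by $a$, and put $E_a=W(A_a,u)$. By (4), $\sum_aE_a\le2\sum_aD_a$.

Choose a night $i$ on which $\sum_ad(v_{ai},z_i)$ is least, and let the *root* $r$ be a new copy of that night's switchboard. The algorithm tries every point as the root and keeps its cheapest answer, so we may assume $r$ known.

Let $F_a$ be the path of candidate $a$ together with the edge from $v_{ai}$ to $r$, and put $\ell_a=d(F_a)$. The added edges have total length at most $\sum_aD_a/n$. Therefore

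$$\sum_a\big(\min\{p_a,n\}\,\ell_a+E_a\big)\le3\Psi^*. \tag{5}$$

Since $F_a$ contains $A_a$,

$$h_{F_a}\cdot u\le E_a,\qquad h_{F_a}\cdot Z\le E_a+W(u,Z). \tag{6}$$

## 3. Auxiliary Problems

Say that a nonnegative edge vector $x$ *supports* $w\in[0,1]^V$ if every cut separating a city $v$ from $r$ has $x$-weight at least $w(v)$. We use the following polynomial-time algorithms. Our estimates are linear in the costs they return, so guarantees in expectation suffice.

**(A)** (Goemans and Williamson [7].) If $x$ supports a set $S$, one can find a tree containing $S$ and $r$ of length at most $2\,d\cdot x$. One can also find, within twice the least possible length, a spanning forest of $V$ whose components have sizes divisible by $k$.

**(B)** (Bang-Jensen, Frank and Jackson [1], in the polynomial form of Post and Swamy [13], with each edge directed both ways.) If $x$ supports $w$, one can list a probability distribution on trees containing $r$ that has expected length at most $2\,d\cdot x$ and contains each $v$ with probability at least $w(v)$.

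**(C)** (Goel and Post [6].) Let demands be routed to $r$, where an edge of length $\delta$ carrying flow $f$ costs $\delta g(f)$. One can find a single routing tree that is within a constant factor of optimal simultaneously for all concave nondecreasing $g$ with $g(0)=0$.

**(D)** (Zhao and Xiao [15].) In a metric space, let clients have splittable demands and let facilities have hard capacities. Any number of cables of one common capacity may be laid on each edge. One can serve all demands with total cable length within a constant factor of the minimum. We need only zero opening costs.

**Lemma 1:** Given a multiset $X$ of $N$ points, one can find an ordering $\xi_1,\dots,\xi_N$ of $X$ with the following property. For every $Q\ge1$ there are a tree $B(Q)$ containing $r$ and points $\rho_1,\dots,\rho_N$ of it, such that the closed walk $r,\rho_1,\dots,\rho_N,r$ has length at most $2d(B(Q))$, and

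$$Q\,d(B(Q))+\sum_id(\xi_i,\rho_i)=O\big(Q\,d(F)+h_F\cdot X\big)$$

for every tree $F$ containing $r$. The trees $B(Q)$ shrink as $Q$ grows, and all these objects can be computed in polynomial time.

*Proof:* Order $X$ by a depth-first traversal of the tree given by (C). Let $B(Q)$ consist of $r$ and the edges carrying at least $Q$ units. Let $\rho_i$ be the first vertex of $B(Q)$ on the route from $\xi_i$ to $r$. The traversal, restricted to $B(Q)$, meets the $\rho_i$ in order.

The left side is at most the routing cost for $g(f)=\min\{f,Q\}$. The expression on the right bounds the cost of sending each point directly to $F$ and then along $F$. Q.E.D.

## 4. The Heavy Candidates

Call a candidate *heavy* if $p_a>n$, and *light* otherwise. Heavy candidates choose their cities first and ignore the telephone.

**Lemma 2:** For any set $H$ of candidates with positive rates, one can find disjoint tours of $n$ cities each, with the prescribed endpoints, whose lengths satisfy

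$$\sum_{a\in H}p_aL'_a=O\Big(\sum_{a\in H}p_aL_a\Big).$$

Here the $L_a$ may come from any itinerary.

*Proof:* Round the rates up to powers of two, and treat the resulting values $P$ in decreasing order. Let $H_P$ be the members of $H$ with rounded rate at least $P$. Apply (D) with demand $n$ at $s_a$ for each $a\in H_P$, with a facility of capacity one at each city, and with cables of capacity $n$. The paths of the given itinerary are a feasible solution. We therefore obtain cables of length $O(\sum_{H_P}L_a)$, carrying an integral flow $g$ into some set $S$ of cities.

Let $C_P$ be the total length of the cables obtained so far. Summing geometric series twice gives

$$\sum_PPC_P=O\Big(\sum_{a\in H}p_aL_a\Big). \tag{7}$$

Suppose inductively that the earlier candidates have taken a set $U$ of cities, and that the earlier cables carry an integral flow $g_0$ from their starting points into $U$. The flow $g-g_0$ has supply $n$ at each new starting point, supply one on $U\setminus S$, and demand one on $S\setminus U$. Decompose it into unit paths and cycles that follow its directions. Let $f$ be the sum of the paths from the new starting points. These end at distinct cities outside $U$, which the new candidates take.

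On each edge, $g_0+f$ lies between $g_0$ and $g$, so the induction continues. Also $|f|\le|g|+|g_0|$, so the cables obtained so far can carry $f$. Thus the support of $f$ has length at most $C_P$, and its transportation cost is at most $nC_P$.

Each component of the support contains a multiple of $n$ destinations. Traverse a doubled spanning tree of each, and cut its destinations into consecutive blocks of $n$. The blocks have total length at most $2C_P$. Moving every destination to the first city of its block costs at most $2nC_P$. By integrality of the assignment problem, the new starting points can therefore be matched to the first cities at total distance at most $3C_P$.

Each new candidate visits the matched block, returns to $s_a$, and goes on to $e_a$. After shortcuts, their total length is at most $10C_P+\sum d(s_a,e_a)$. Now use (7) and $d(s_a,e_a)\le L_a$. Q.E.D.

When $t=0$, Lemma 2 proves Theorem 1, since candidates of rate zero can take whatever cities remain.

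When $t>0$, apply the lemma to the set $H$ of heavy candidates. Let $V'$ be the set of remaining cities. For any ordering of $Z$, the total distance of a heavy candidate $a$ from the switchboards is at most

$$n(L'_a+\ell_a)+\sum_{z\in Z}d(z,r)\ \le\ n(L'_a+2\ell_a)+E_a+W(u,Z).$$

By (5) and Lemma 2, the heavy candidates contribute $O(\Psi^*+kW(u,Z))$ to $\Psi$. We may therefore assume that there are light candidates.

## 5. A Linear Program

Class 0 consists of the candidates with $p_a\le1$, and may be empty. Round the other light rates up to powers of two. The values obtained are $M_1<\dots<M_J$, and they define classes $1,\dots,J$. Let class $j$ have $k_j$ members.

A vector $y^j\ge0$ on $V'$ represents the share of class $j$. Write $Y^j=y^j+\dots+y^J$. For given radii $R_1,\dots,R_J$, consider the program

$$\text{minimize}\quad\sum_{j\ge0}W(y^j,k_ju)+\sum_{j\ge1}M_j(d\cdot x^j+R_j) \tag{8}$$

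subject to

$$\sum_{j\ge0}y^j(v)=1\quad(v\in V'),\qquad y^j(V')=k_jn\quad(j\ge0),$$

$$x^j\text{ supports }Y^j,\qquad Y^j(v)=0\text{ if }d(v,r)>R_j\qquad(j\ge1).$$

With flow variables, this is a linear program of polynomial size.

**Lemma 3:** One can list polynomially many choices of the radii, for one of which the minimum of (8) is $O(\Psi^*)$.

*Proof:* Start from the sets $A_a$ of the light candidates. Replace each city taken in Section 4 by a distinct city of $V'$ that belonged to a heavy candidate in the fixed solution. This partitions $V'$ and defines the $y^j$. Routing the replacements through $r$ shows that

$$\sum_jW(y^j,k_ju)\le\sum_aE_a+\sum_{a\in H}n(L'_a+2\ell_a)=O(\Psi^*).$$

Let $x^j$ be the sum of the trees $F_a$ of the heavy candidates and of the candidates in classes $j$ and above. It supports $Y^j$. Since the $M_j$ are distinct powers of two below $2n$,

$$\sum_jM_j\,d\cdot x^j\le4\sum_a\min\{p_a,n\}\,\ell_a=O(\Psi^*).$$

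The greatest distance $R_j^*$ from $r$ to a city of $Y^j$ is at most $d\cdot x^j$. Hence $\sigma=\sum_jM_jR_j^*$ is $O(\Psi^*)$.

If $\sigma=0$, take zero radii. Otherwise, round $\sigma$ up to a multiple $\Omega$ of its largest term. Then $\Omega\le2\sigma$, and there are at most $J^2|V|$ possibilities for $\Omega$. Define $R_j$ by rounding $M_jR_j^*$ up to a multiple of $\Omega/J$. The multipliers sum to at most $2J$, which leaves at most $\binom{3J}{J}\le8^J=O(n^3)$ possibilities. Finally, $\sum_jM_jR_j\le2\Omega$. Q.E.D.

The algorithm tries every choice. Fix a good one, and an optimal solution of (8).

Apply Lemma 1 to $X=V$. For $j\ge1$, put $B_j=B(kM_j)$ and $h_j=h_{B_j}$, so that $h_1\le\dots\le h_J$. Taking $F=F_a$ and using (6) gives

$$M_jd(B_j)+h_j\cdot u=O(M_j\ell_a+E_a)$$

for each $a$ in class $j$. The triangle inequality gives $h_j\cdot y^j\le k_j\,h_j\cdot u+W(y^j,k_ju)$. Since classes $1,\dots,J$ are nonempty, (5) and Lemma 3 yield

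$$\sum_{j\ge1}\big(M_jd(B_j)+h_j\cdot y^j\big)=O(\Psi^*). \tag{9}$$

## 6. Rounding One Vector

Let $W^+(w,S)$ be the least cost of shipping $w$ into a set $S$ when each city of $S$ accepts at most one unit.

**Lemma 4:** Let $x$ support a nonzero vector $w\in[0,1]^V$ that vanishes beyond distance $R$ from $r$. Let $B$ be a tree containing $r$, and let $M$ be a positive integer. One can find a random set $S$ of cities on which $w$ is positive, and a tree $G$ containing $S$ and $r$, such that $|S|\ge w(V)$ and

$$\mathbb E\big[M\,d(G)+W^+(w,S)\big]=O\big(M(d\cdot x+d(B)+R)+h_B\cdot w\big).$$

*Proof:* The cities with $w(v)>1/4$ are put in $S$ and keep their own mass. They are supported by $4x$, so (A) connects them to $r$ with length at most $8\,d\cdot x$. We may thus assume $w\le1/4$.

Put $\omega=w(V)$. If $\omega=0$ there is nothing more to do. If $0<\omega<1$, any one city with $w(v)>0$ will serve. Otherwise let $m=\min\{M,\lfloor\omega\rfloor\}$.

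*Bundles.* Take the distribution in (B). Mark cities in its trees so that $v$ is marked with probability exactly $w(v)$. This requires splitting at most one tree into two copies for each $v$.

Traverse each doubled tree from $r$, and cut its marked cities into consecutive *bundles* of $m$, the first bundle being possibly smaller. Join the cities of each bundle along the traversal. Join the first bundle to $r$ in the same way, and join every other bundle $K$ to $B$ by an edge of length at most $h_B\cdot K/m$. Let $c_K$ be the total length used for $K$, and let $q_K$ be the probability of its tree. Then

$$\sum_{K\ni v}q_K=w(v),\qquad\sum_Kq_Kc_K\le4\,d\cdot x+\frac{h_B\cdot w}{m}.$$

Select the bundles independently, $K$ with probability $8q_K/(1+8q_K)$. Let $S$ be their union. Let $G$ be a spanning tree of the union of $B$ and their connections. Either $m=M$, or $h_B\cdot w\le R\omega\le2Rm$. In both cases $\mathbb E[M\,d(G)]$ is within the stated bound. Also $\mathbb E[h_B\cdot S]\le8\,h_B\cdot w$.

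*Shortages.* We claim that for each set $U$ of cities, with $N=|S\cap U|$,

$$\mathbb E\,2^{(w(U)-N)/m}\le2^{-w(U)/m}. \tag{10}$$

As in the proof of Janson's inequality [10], we differentiate the Laplace transform. For $0\le\theta\le(\ln2)/m$, reweight the outcomes in proportion to $e^{-\theta N}$. Fix $v\in U$, and condition on the choices of all bundles that avoid $v$. Each additional bundle increases $N$ by at most $m$, and so multiplies $e^{-\theta N}$ by at least $1/2$. The reweighted probability that no bundle containing $v$ is selected is therefore at most

$$\prod_{K\ni v}(1+4q_K)^{-1}\le\frac1{1+4w(v)}\le1-2w(v).$$

Thus the reweighted mean of $N$, which equals $-\frac{d}{d\theta}\ln\mathbb Ee^{-\theta N}$, is at least $2w(U)$. Integration gives (10).

*Shipping.* Attach each city to its nearest vertex of $B$. Let a carrier traverse the doubled tree $B$ from $r$, dealing with each city once, in a fixed order consistent with the traversal. It collects $w(v)$ from city $v$. If $v\in S$, it then delivers one unit to $v$, or its whole load if that is smaller. These transfers cost at most $h_B\cdot w+h_B\cdot S$.

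At any stage, the load is the maximum of $w(U)-|S\cap U|$ over the final segments $U$, including the empty one, of the cities dealt with so far. Group these nested segments by the value $i=\lfloor w(U)/m\rfloor$. Let $U_i$ be the smallest member of group $i$, if the group is nonempty. Since $\max\{s,0\}\le m2^{s/m}$, the load is at most

$$m+m\sum_i2^{(w(U_i)-|S\cap U_i|)/m}.$$

By (10), its expectation is at most $m+m\sum_{i\ge0}2^{-i}=3m$. The expected cost of carrying is thus at most $6m\,d(B)$.

If $|S|\ge\omega$, the final load can be sent from $r$ to the unused capacity of $S$, at a cost of at most $R$ per unit. By (10) with $U=V$, this event has probability at least $1/2$. Repeat the selection until it occurs. The conditioning at most doubles each of the preceding expected costs. Q.E.D.

## 7. Rounding All Classes Together

Rounding each $y^j$ separately may give one city to several classes. Rounding each $Y^j$ leaves room for everybody, but may charge the same transportation cost $J$ times. We instead round vectors indexed by intervals of classes. Assume $J\ge1$, and put $\lambda=1+\log_2J$.

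For each city $v$, round the positive terms of $Y^1(v)\ge\dots\ge Y^J(v)$ up to powers of two, obtaining $\hat Y^j(v)$. Zeros remain zero. Divide each maximal run of equal positive terms into at most $\lambda$ intervals whose lengths are powers of two. These disjoint intervals are the *intervals of $v$*. For an interval $I$, let $w_I(v)$ be the common value of $\hat Y^j(v)$ on $I$ if $I$ is an interval of $v$, and zero otherwise.

*Example:* The sequence $(1,\ .3,\ .3,\ .3,\ .06,\ .05,\ 0)$ yields the intervals $\{1\},\{2,3\},\{4\},\{5,6\}$, with values $1,\frac12,\frac12,\frac1{16}$.

Suppose $w_I\ne0$, and let $\beta=\beta(I)$ be the last index of $I$. Then $w_I\le2Y^\beta$. Apply Lemma 4 to $w_I$ with the data $2x^\beta,R_\beta,B_\beta,M_\beta$, obtaining $S_I$ and $G_I$. Define

$$O_0=V',\qquad O_j=\bigcup_{\beta(I)\ge j}S_I\quad(j\ge1).$$

These sets are nonempty and decrease with $j$. Class $j$ will be confined to $O_j$.

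**Lemma 5:** There are trees $G_j$ containing $O_j$ and $r$, for $j\ge1$, and vectors $\tilde y^j\ge0$ vanishing outside $O_j$, for $j\ge0$, such that $\tilde y^j(V')=k_jn$, $\sum_j\tilde y^j=1$ on $V'$, and

$$\mathbb E\Big[\sum_{j\ge1}M_jd(G_j)+\sum_{j\ge0}W(y^j,\tilde y^j)\Big]=O(\lambda\Psi^*).$$

*Proof:* We first sum the bounds of Lemma 4. Fix $v$, and put $\hat Y^{J+1}=0$ and $h_0=0$. If a run ends at $j$, then $\hat Y^j(v)\le2(\hat Y^j(v)-\hat Y^{j+1}(v))$. The $h_j$ increase with $j$. Summation by parts therefore gives, at $v$,

$$\begin{aligned}\sum_Iw_Ih_{\beta(I)}&\le2\lambda\sum_{j\ge1}(\hat Y^j-\hat Y^{j+1})h_j=2\lambda\sum_{j\ge1}\hat Y^j(h_j-h_{j-1})\\&\le4\lambda\sum_{j\ge1}Y^j(h_j-h_{j-1})=4\lambda\sum_{j\ge1}y^jh_j.\end{aligned}$$

At most $\lambda$ intervals end at any given index, because their lengths are powers of two. Lemma 3, Lemma 4 and (9) now give

$$\mathbb E\sum_I\big(M_{\beta(I)}d(G_I)+W^+(w_I,S_I)\big)=O(\lambda\Psi^*). \tag{11}$$

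Let $G_j$ be a spanning tree of the union of the $G_I$ with $\beta(I)\ge j$. Then $\sum_jM_jd(G_j)\le2\sum_IM_{\beta(I)}d(G_I)$.

Next consider the transportation problem of shipping each $y^j$ into $O_j$, with every city of $V'$ receiving one unit in all. Its dual maximizes, over price vectors $\psi$,

$$\sum_{j\ge0}\varphi_j\cdot y^j-\psi(V'),\qquad\text{where }\varphi_j(v)=\min_{v'\in O_j}\big(\psi(v')+d(v,v')\big). \tag{12}$$

Each $\varphi_j$ is 1-Lipschitz. The differences $\Delta_j=\varphi_j-\varphi_{j-1}$ are nonnegative, because the $O_j$ decrease. Moreover $\psi\ge\varphi_j$ on $O_j$. Hence

$$\sum_{j\ge0}\varphi_j\cdot y^j=\varphi_0(V')+\sum_{j\ge1}\Delta_j\cdot Y^j,\qquad\psi(V')\ge\varphi_0(V')+\sum_{j\ge1}\Delta_j\cdot O_j.$$

By construction, $Y^j\le\sum_{I\ni j}w_I$. A city lies in $S_I$ only if $I$ is one of its intervals, and its intervals are disjoint. Thus $O_j\ge\sum_{I\ni j}S_I$ as vectors. It follows that (12) is at most

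$$\sum_I\Big(\sum_{j\in I}\Delta_j\Big)\cdot(w_I-S_I).$$

The inner sum telescopes to a difference of two of the $\varphi_j$. It is therefore nonnegative and 2-Lipschitz, however long $I$ may be. So the term belonging to $I$ is at most $2W^+(w_I,S_I)$.

The dual is thus bounded by $2\sum_IW^+(w_I,S_I)$. By linear programming duality, the transportation problem is feasible at no greater cost. Let $\tilde y^j$ be the amounts received from class $j$, and apply (11). Q.E.D.

If $J=0$, simply take $O_0=V'$, $\tilde y^0=y^0$ and $\lambda=1$.

## 8. Method of Solution

It remains to make the tours keep step. We cut a tour into blocks, as in vehicle routing [8], and assign the blocks to periods of the campaign.

**Lemma 6:** Let $C$ be a set of $\kappa n$ cities with a given closed tour of length $L$. Let the closed walk $r,\rho_1,\dots,\rho_n,r$ have length $\Lambda$. Put $E=W(C,\kappa\rho)$, where $\rho$ is the multiset of the $\rho_i$. For any integer $1\le m\le n$, one can divide $C$ into $\kappa$ sequences $v_{a1},\dots,v_{an}$ such that

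$$m\sum_a\operatorname{length}(r,v_{a1},\dots,v_{an},r)+\sum_{a,i}d(v_{ai},\rho_i)=O(E+mL+m\kappa\Lambda).$$

*Proof:* Divide the days into consecutive periods of $m$, except that the last period has $m'$ days, where $m\le m'<2m$. Take an integral transportation plan of cost $E$, which gives $\kappa$ cities to each day. Following the tour, cut the cities given to the last period into blocks of $m'$. Separately, cut the other cities into blocks of $m$. The blocks have total length at most $2L$.

The *head* of a block is its first city, and the head of a period is its first point $\rho_i$. Moving all cities, and all $\kappa$ copies of each $\rho_i$, to their heads costs at most

$$\eta=4mL+2m\kappa\Lambda.$$

For each block size, the plan thus gives a fractional assignment of blocks to the $\kappa$ copies of the periods of that size. Charge a block its size times the distance between the two heads. The total charge is at most $E+\eta$, so there is an integral assignment with no greater charge.

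Sequence $a$ lists the blocks assigned to the $a$-th copies, in the order of the periods. Then $\sum_{a,i}d(v_{ai},\rho_i)\le E+2\eta$. Each sequence is a shortcut of a walk through the heads of the periods, with a round trip from each head through its block. The total length is therefore at most $\kappa\Lambda+2(E+\eta)/m+4L$. Q.E.D.

*Proof of Theorem 2:* The heavy candidates were dealt with in Section 4. For the others, solve the transportation problem of shipping $k_jZ$ into $O_j$ for all $j$, with each city of $V'$ receiving one unit. An integral optimum partitions $V'$ into sets $C_j\subseteq O_j$ of $k_jn$ cities. One feasible solution passes from $k_jZ$ through $k_ju$ and $y^j$ to $\tilde y^j$. Hence, by Lemmas 3 and 5,

$$\mathbb E\sum_jW(C_j,k_jZ)\le kW(u,Z)+O(\lambda\Psi^*). \tag{13}$$

Apply Lemma 1 to $X=Z$. Its ordering $z_1,\dots,z_n$ is used for every class.

For $j\ge1$, take the points $\rho_i$ belonging to $Q=M_j$, and let $\Lambda$ be the length of their closed walk. By (6), for every $a$ in class $j$,

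$$M_j\Lambda+\sum_id(z_i,\rho_i)=O\big(p_a\ell_a+E_a+W(u,Z)\big).$$

Apply Lemma 6 to $C_j$, with $\kappa=k_j$, $m=M_j/2$ and $L\le2d(G_j)$. Here $E\le W(C_j,k_jZ)+k_j\sum_id(z_i,\rho_i)$. Starting at $s_a$ and finishing at $e_a$, instead of at $r$, adds at most $2\ell_a$ to a tour. Class $j$ therefore contributes

$$O\Big(M_jd(G_j)+W(C_j,k_jZ)+\sum_{a\text{ in class }j}\big(p_a\ell_a+E_a+W(u,Z)\big)\Big) \tag{14}$$

to the switchboard cost.

For class 0, the transportation plan gives $k_0$ cities to each $z_i$. Distribute them arbitrarily among the class on day $i$. By Lemma 1 with $Q=1$, the closed walk from $r$ through the $z_i$ has length $O(\ell_a+E_a+W(u,Z))$ for every $a$. The tour of $a$ exceeds this walk by at most $2\ell_a$ plus twice that candidate's total distance from the switchboards. Since $p_a\le1$, class 0 also satisfies (14), without the first term.

Sum (14) over the classes, using (5), (13) and Lemma 5. Q.E.D.

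*Proof of Theorem 1:* Recall that (1) is at most $\Psi$, and that $\Psi^*\le2\,\mathrm{OPT}$. It suffices to bound $kW(u,Z)$ for each of the following choices of $Z$, and to keep the cheapest resulting itinerary.

(i) Take the forest in (A). Cut its doubled components into paths of $k$ cities, and put one city of each path in $Z$. Then $W(u,Z)$ is at most four times the length of the best such forest. The nightly stars in (3), taken for an optimal itinerary, form such a forest. Thus $kW(u,Z)\le8k\,\mathrm{OPT}$.

(ii) By [2], the cities can be embedded as the leaves of a random tree that shortens no distance and has expected stretch $O(\log kn)$. On a tree, the transportation cost is the sum over edges of the length times $|u(U)-Z(U)|$, where $U$ is the set of leaves below the edge. Dynamic programming on the integers $Z(U)$ minimizes this sum. By (3) and (4), the resulting $Z$ has $\mathbb E\,kW(u,Z)=O(\log kn)\,\mathrm{OPT}$.

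(iii) Suppose $\bar p>0$. Apply Lemma 1 with $X=V$ and $Q=k$, and let $Z=\{\rho_k,\rho_{2k},\dots,\rho_{nk}\}$. For every $a$,

$$W(u,Z)\le\frac1k\sum_id(\xi_i,\rho_i)+2d(B(k))=O(\ell_a+E_a).$$

Sum over the candidates with $p_a\ge\bar p$, of whom there are at least $k/2$. By (5), $kW(u,Z)=O(1+1/\bar p)\,\Psi^*$. In the original units, $1/\bar p$ becomes $kt/\bar p$.

(iv) Given an algorithm with ratio $\gamma$ for free travel, run it and choose switchboards as in (3). Then (4) gives $\mathbb E\,kW(u,Z)\le2\gamma\,\mathrm{OPT}$. Q.E.D.

## 9. Other Patterns of Calls

Suppose that only the pairs joined in a given connected graph on the $k$ candidates confer, each at the rate $t$. The ratio can still be made independent of $n$ and of the rates, but its dependence on $k$ changes sharply.

**Theorem 3:** For metric distances and an arbitrary connected graph of calls, the ratio $O(k^2\log k)$ is attainable. For every fixed $\varepsilon>0$, approximation within $k^{2-\varepsilon}$ is NP-hard, even with $n=1$ and free travel.

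*Proof:* For the algorithm, the case $t=0$ is unchanged, so let $kt=1$. The cost of an itinerary is still at most $\Psi$. Let $\delta$ be the total mileage of the calls in an optimal itinerary, so that $\delta\le k\,\mathrm{OPT}$. Each night's calls connect that night's cities. Placing the switchboard at any one of them gives

$$\Psi^*\le\mathrm{OPT}+k\delta=O(k^2)\,\mathrm{OPT}.$$

For the same reason, choice (i) gives $kW(u,Z)\le4k\delta\le4k^2\,\mathrm{OPT}$. Now apply Theorem 2.

The lower bound uses a partition reduction of the kind familiar for metric quadratic assignment [9, 14]. Given positive integers $b_1,\dots,b_{3q}$ in unary, with sum $qb$, it is NP-hard to decide whether they can be divided into $q$ groups of sum $b$ [4]. Put $s=(qb)^{\lceil6/\varepsilon\rceil}$. The graph of calls consists of cliques of sizes $sb_1,\dots,sb_{3q}$, joined in a chain by single edges. There are $q$ clusters of $sb$ cities each, with distance zero within a cluster and one between clusters. Thus $k=sqb$. Let $t=1$.

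If the division exists, every clique can be kept within a cluster, and the cost is less than $3q$.

If it does not, take any itinerary, and call a cluster containing the most members of a clique the *home* of that clique. Some cluster is home to cliques of total size at least $s(b+1)$. Hence at least $s$ candidates are away from home. Each of them calls at least $s/q$ members of the same clique who are at home, so the cost is at least $s^2/q$.

The two costs differ by a factor of at least $s^2/(3q^2)=k^2/(3q^4b^2)>k^{2-\varepsilon}$. Q.E.D.

The constants in Theorem 1 are large, and we have not tried to reduce them. We have also not determined whether (1) has an absolute constant ratio for all $k$ and all rates. The term $\log(J+2)$ in (2) comes only from the subdivision of runs in Section 7, and the other term comes only from the choice of switchboards.

## References

1. BANG-JENSEN, J., A. FRANK AND B. JACKSON, "Preserving and Increasing Local Edge-Connectivity in Mixed Graphs," *SIAM J. Discrete Math.*, Vol. 8 (1995), pp. 155–178.
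2. FAKCHAROENPHOL, J., S. RAO AND K. TALWAR, "A Tight Bound on Approximating Arbitrary Metrics by Tree Metrics," *J. Comput. System Sci.*, Vol. 69 (2004), pp. 485–497.
3. FRIGGSTAD, Z., M. REZAPOUR AND M. R. SALAVATIPOUR, "Approximating Connected Facility Location with Lower and Upper Bounds via LP Rounding," *Proc. SWAT* (2016), pp. 1:1–1:14.
4. GAREY, M. R., AND D. S. JOHNSON, *Computers and Intractability*, Freeman (1979).
5. GARG, N., "Saving an Epsilon: A 2-Approximation for the k-MST Problem in Graphs," *Proc. STOC* (2005), pp. 396–402.
6. GOEL, A., AND I. POST, "One Tree Suffices: A Simultaneous O(1)-Approximation for Single-Sink Buy-at-Bulk," *Theory of Computing*, Vol. 8 (2012), pp. 351–368.
7. GOEMANS, M. X., AND D. P. WILLIAMSON, "A General Approximation Technique for Constrained Forest Problems," *SIAM J. Comput.*, Vol. 24 (1995), pp. 296–317.
8. HAIMOVICH, M., AND A. H. G. RINNOOY KAN, "Bounds and Heuristics for Capacitated Routing Problems," *Math. Oper. Res.*, Vol. 10 (1985), pp. 527–542.
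9. HASSIN, R., A. LEVIN AND M. SVIRIDENKO, "Approximating the Minimum Quadratic Assignment Problems," *ACM Trans. Algorithms*, Vol. 6 (2009).
10. JANSON, S., "Poisson Approximation for Large Deviations," *Random Structures and Algorithms*, Vol. 1 (1990), pp. 221–229.
11. LAWLER, E. L., "The Quadratic Assignment Problem," *Management Science*, Vol. 9 (1963), pp. 586–599.
12. PAPADIMITRIOU, C. H., AND M. YANNAKAKIS, "The Traveling Salesman Problem with Distances One and Two," *Math. Oper. Res.*, Vol. 18 (1993), pp. 1–11.
13. POST, I., AND C. SWAMY, "Linear-Programming Based Approximation Algorithms for Multi-Vehicle Minimum Latency Problems," *Proc. SODA* (2015); arXiv:1411.4573.
14. QUEYRANNE, M., "Performance Ratio of Polynomial Heuristics for Triangle Inequality Quadratic Assignment Problems," *Oper. Res. Letters*, Vol. 4 (1986), pp. 231–234.
15. ZHAO, J., AND M. XIAO, "A Constant-Factor Approximation for Capacitated-Cable Facility Location with Hard Facility Capacities," arXiv:2611.40341 (2026).
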